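# Approaching the Bayes Error in Rate-Distortion Denoising via the Choice of Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling from the rate-distortion posterior under the noise-matched distortion gives twice the Bayes squared error. We show that another distortion removes this factor. For unit Gaussian noise and $0<\delta\le1$, we construct a per-letter distortion that depends on neither the source nor the dimension. Under it, every test channel within $\delta$ nats per coordinate of the population optimum has excess error $O(\sqrt\delta)$ per coordinate, for finite-variance sources that are log-concave or have independent coordinates. No source-independent distortion improves this order. For other finite-variance sources the bound has one more term, which cannot be omitted. No fixed per-letter difference distortion makes the worst-case excess error vanish. A qualitative version of the construction works for every noise density, for bounded sources that are stationary or have independent coordinates.

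## 1 Introduction

We ask how far batch denoising via Blahut-Arimoto (BDBA) [1] can be improved. BDBA takes a distortion as input, computes the rate-distortion posterior of the noisy data with the Blahut-Arimoto algorithm (BA) [2, 3], and returns a sample from it. In [1] the distortion is squared error tuned to the noise level, and a matched distortion is suggested for other noises. With this choice the population optimum is the Bayesian posterior, so the error is twice the Bayes error. The same factor appears in the theory of denoising by compression [4, 5, 6].

Here we keep the algorithm and optimize over its distortion, which may depend on the noise law but not on the source. We construct a distortion under which the sample itself is close to the posterior mean, with no post-processing. We also find the price of inexact optimization. For Gaussian noise and product or log-concave sources, the best excess error that can be guaranteed from an optimization gap $\delta$ is $\Theta(\sqrt\delta)$, in every dimension.

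All results concern the rate-distortion problem for the law of the noisy data. We do not analyze finite batches or neural samplers.

## 2 Background

### 2.1 Batch Denoising

A *source* is the law of $x^*\in\mathbb R^n$, with $\mathbb E\|x^*\|^2<\infty$. We observe $y=x^*+e$ with $e$ independent of $x^*$. Unless stated otherwise $e\sim\mathcal N(0,I)$; other variances follow by scaling. Let $M(v)$ be the Bayes squared error per coordinate at noise variance $v$.

A *channel* $W$ draws $x$ from $y$. Its *regret* is its excess error per coordinate:

$$\operatorname{Reg}(W):=\tfrac1n\mathbb E\|x-\mathbb E[x^*|y]\|^2=\tfrac1n\mathbb E\|x-x^*\|^2-M(1).$$

Logarithms are natural. $H$ is entropy, $h$ is differential entropy, and $C$ denotes absolute constants.

### 2.2 Rate Distortion

A *distortion* is a Borel function $\rho:\mathbb R^n\times\mathbb R^n\to[0,\infty)$. We absorb the trade-off parameter into $\rho$ and set

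$$L(W):=I(x;y)+\mathbb E\rho(x,y),\qquad R:=\inf_W L(W).$$

A channel is *$\delta$-optimal* if $L(W)\le R+n\delta$. If $R=\infty$, every channel counts as $\delta$-optimal. Any lossy code whose log-size plus distortion is at most $R+n\delta$ is $\delta$-optimal.

Starting from a law $q_0$, BA sets $W_k(dx|y)\propto e^{-\rho(x,y)}q_k(dx)$ and takes $q_{k+1}$ to be the output law of $W_k$.

## 3 Methods

### 3.1 Proposed solution

We use distortions built from a discrete *label* $j(\cdot)$, a real *target* $t(\cdot)$ and a *tag* $\psi\ge0$:

$$\rho(x,y)=\sum_{i=1}^n\Big[\beta\,(x_i-t(y_i))^2+\psi(x_i,j(y_i))\Big].\tag{1}$$

**Algorithm 1** The distortion $\rho_\delta$ for Gaussian noise, $0<\delta\le1$

1. Set $w=\delta^{1/4}$, $K=\lceil4/\delta^2\rceil$ and $\beta=w^2/256$.
2. Label: $j(y)=\lfloor y/w+1/2\rfloor$, with cell center $c(y)=w\,j(y)$.
3. Target: $t(y)=c(y)+(4/w)\operatorname{sign}(y-c(y))$.
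4. Tag: $\psi(x,k)=\delta(x-wk)^2+K^4\sin^2\!\big(\pi(x/w-k/K)\big)$.
5. Return (1), to be used as the distortion in BA.

The tag makes $x_i$ store the leading digits of $y_i$ in its own trailing digits. The quadratic term then rewards prediction of the next binary digit of $y_i$. Given the signal and the leading digits, that digit has mean about $w(x_i^*-c(y_i))/4$, so predicting it amounts to estimating $x_i^*$. The weight $\beta$ is too small for it to pay to encode the digit itself.

### 3.2 Theoretical analysis

Write $J=(j(y_i))_i$ and $t=(t(y_i))_i$. Let $M_J$ be the Bayes error per coordinate given $J$.

**Lemma 1.** *Let the noise have independent coordinates, not necessarily Gaussian, and let $H(J)$ and $\mathbb E\|t\|^2$ be finite. Assume in (1) that*

- *on each set $\{j(\cdot)=k\}$, the target lies in an interval of length $2T$, and $\beta=1/(16T^2)$;*
- *$\sum_k e^{-\psi(x,k)}\le e^\delta$ for every $x\in\mathbb R$.*

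*Let $x^0$ be a square-integrable function of $J$ with $L_0:=H(J)+\mathbb E\rho(x^0,y)<\infty$. Put $b=\mathbb E[t|x^*,J]-x^*$ and $\Psi=\frac1n\sum_i\mathbb E\psi(x_i^0,J_i)$. If $L(W)\le L_0+2n\delta$, then*

$$\operatorname{Reg}(W)\le3\operatorname{Reg}(x^0)+\tfrac{16}n\mathbb E\|b\|^2+32T^2(3\delta+\Psi).$$

Since $R\le L_0$, the lemma covers all $\delta$-optimal channels. Appendix A proves it.

**Lemma 2.** *For the label of Algorithm 1, every $n$ and every source, $M_J\le M(1+w^2)+Cw^2$.*

So rounding costs about as much as slightly stronger noise, whatever the dependence among coordinates. Appendix B proves this.

**Theorem 1.** *Let $0<\delta\le1$. For every $n$ and every source, every $\delta$-optimal channel for $\rho_\delta$ satisfies*

$$\operatorname{Reg}(W)\le3\big[M(1+\sqrt\delta)-M(1)\big]+C\sqrt\delta,\tag{2}$$

$$I(x;y)\le I(x^*;y)+\tfrac n4\log\tfrac1\delta+Cn.\tag{3}$$

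*Both bounds also hold for the BA iterate $W_k$ started from $q_0=\mathcal N(0,I)$, once $k\ge C\delta^{-1}\big(\frac1n\mathbb E\|x^*\|^2+\log\frac2\delta\big)$.*

**Corollary 1.** *If the source has independent coordinates or is log-concave, the right side of (2) is at most $C\sqrt\delta$. For every stationary process with finite variance, it tends to zero as $n\to\infty$ and then $\delta\to0$.*

Appendix C proves both statements. The next theorem applies to all distortions, including those that are not sums over coordinates.

**Theorem 2.** *Fix $\delta>0$.*

*(a) Fix any $n$ and any distortion. Suppose that every $\delta$-optimal channel has regret at most $\varepsilon$, for every log-concave source with independent coordinates. Then*

$$\varepsilon\ge\sqrt{2\delta+\delta^2}-\delta.$$

*(b) Fix a distortion for each $n$. Let $\varepsilon_n$ be the supremum of the regret over sources on $\{\pm1\}^n$ and their $\delta$-optimal channels. Then $\liminf_n\varepsilon_n\ge\mu_0$, where $\mu_0>0$ is the Bayes error of a uniform sign in unit Gaussian noise.*

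For $\delta\le1$ the bound in (a) is at least $(\sqrt3-1)\sqrt\delta$. Hence the minimax regret is $\Theta(\sqrt\delta)$ over product sources and over log-concave sources, uniformly in $n$. Part (b) shows that the first term of (2) cannot be omitted for general sources. Appendix D contains the proof.

**Could a simpler distortion work?** Squared error with a fixed trade-off parameter, and the absolute error matched to Laplacian noise, are sums of functions of $y_i-x_i$. No distortion of that form suffices.

**Theorem 3.** *Let $\rho(x,y)=\sum_i d(y_i-x_i)$ with $d\ge0$ Borel. For every $n$ and every $\delta>0$, some source $\mathcal N(0,sI)$ with $s\ge0$ has a $\delta$-optimal channel with regret above $1/50$.*

See Appendix E for the proof.

**What about other noises?** They are left for future work in [1]. The factor two can be removed for them too.

**Theorem 4.** *Let the noise be i.i.d. with any density $f$, and let $0<\eta<1$. There are a distortion of the form (1) and a $\delta>0$, depending only on $f$ and $\eta$, with the following properties.*

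*(a) For every $n$ and every source on $[-1,1]^n$ with independent coordinates, all $\delta$-optimal channels have regret at most $200\eta$.*

*(b) For every stationary process with values in $[-1,1]$, the supremum of the regret over $\delta$-optimal channels tends to zero as $n\to\infty$ and then $\eta\to0$.*

This includes Laplacian, uniform and Cauchy noise. The proof, in Appendix F, gives no rate for $\delta$ in terms of $\eta$.

## 4 Example

Take $x^*\sim\mathcal N(0,I)$. The Bayes error per coordinate is $1/2$. At its population optimum, matched BDBA has error $1$, the same as returning $y$. Under $\rho_\delta$ the error is $1/2+O(\sqrt\delta)$.

The gain costs rate. By (3), regret $\varepsilon$ is reached with $\frac12\log(1/\varepsilon)+O(1)$ nats per coordinate. This is optimal up to the additive constant. Indeed $\mathbb E[x^*|y]\sim\mathcal N(0,I/2)$, so the Gaussian rate-distortion function gives $I(x;y)\ge\frac n2\log\frac1{2\varepsilon}$ for any channel with regret $\varepsilon$.

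## 5 Related Work

Donoho [4] and Weissman and Ordentlich [5] showed that compression under the matched distortion behaves like posterior sampling. The closest work is by Song, Özgür and Weissman [6]. For finite-alphabet mixing sources they determine the limiting loss of good codes under that distortion, which for squared error is exactly twice the Bayes error. The bounds in [1, 7, 8] concern quadratic distortion and are stated in terms of rate and distortion. Our results differ in treating the distortion as the variable to optimize.

The Bayes error can be reached by a second stage that revisits the noisy data [5], or without compression [9]. Indirect rate-distortion theory [10] reaches it at high rate with a distortion computed from the source law. Theorem 1 needs neither a second stage nor a source-dependent distortion.

Several tools are borrowed. Our label and target are a deterministic analogue of the Recorrupted-to-Recorrupted splitting [11]. Unbiased loss estimates obtained by inverting the channel appear in [9]. The change of measure in Lemma 1 follows [12, 13]. The entropy comparison in Lemma 2 follows Polyanskiy and Wu [14], and the bound on BA adapts Arimoto's telescoping argument [2].

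## 6 Conclusions and Future work

The factor two in BDBA comes from its distortion. With a redesigned distortion, an optimization gap $\delta$ costs regret of order $\sqrt\delta$ for product and log-concave sources in Gaussian noise, and no distortion guarantees less.

Our distortion oscillates rapidly, and we do not claim that Langevin sampling or a score network can handle it. The lower bounds concern the worst $\delta$-optimal channel, so a particular algorithm may do better. The sharp constant, the rate for non-Gaussian noise and the required batch size remain open.

## A Proof to Lemma 1

Gibbs' inequality, applied to the sub-probability weights $e^{-\delta-\psi(x_i,\cdot)}$, gives $H(J|x)\le\sum_i\mathbb E\psi(x_i,J_i)+n\delta$. Since $I(x;y)=H(J)-H(J|x)+I(x;y|J)$,

$$L(W)\ge H(J)-n\delta+I(x;y|J)+\beta\,\mathbb E\|x-t\|^2.$$

So $x$ is square-integrable, and the hypothesis on $L(W)$ gives

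$$I(x;y|J)+\beta\,\mathbb E\big[\|x-t\|^2-\|x^0-t\|^2\big]\le n(3\delta+\Psi).\tag{4}$$

Put $\xi=t-\mathbb E[t|x^*,J]$ and $u=x-x^0$. The bracket in (4) equals

$$\|x-x^*\|^2-\|x^0-x^*\|^2-2\langle u,b\rangle-2\langle u,\xi\rangle.$$

Given $(x^*,J)$, the $\xi_i$ are independent and centered, and each lies in an interval of length $2T$. By Hoeffding's lemma, $\mathbb E[e^{\langle a,\xi\rangle}|x^*,J]\le e^{T^2\|a\|^2/2}$ for each fixed $a$. Apply the Donsker–Varadhan inequality conditionally on $(x^*,J)$, comparing the law of $(x,y)$ with the product of its marginals, with $a=2\beta u$. This yields

$$2\beta\,\mathbb E\langle u,\xi\rangle\le I(x;y|x^*,J)+2\beta^2T^2\mathbb E\|u\|^2\le I(x;y|J)+\tfrac\beta8\mathbb E\|u\|^2.$$

The last step uses the Markov chain $x^*\to y\to x$. Also $2\langle u,b\rangle\le\|u\|^2/8+8\|b\|^2$. Substituting in (4),

$$\operatorname{Reg}(W)-\operatorname{Reg}(x^0)\le\frac{3\delta+\Psi}\beta+\frac8n\mathbb E\|b\|^2+\frac1{4n}\mathbb E\|u\|^2.$$

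Finally $\frac1n\mathbb E\|u\|^2\le2\operatorname{Reg}(W)+2\operatorname{Reg}(x^0)$, and rearranging proves the lemma. □

## B Proof to Lemma 2

From $J$ we simulate an almost Gaussian observation, and then apply Tweedie's estimator to it. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $F(Z)=\mathbb E\|\nabla\log p_Z(Z)\|^2$.

### B.1 Simulation

Let $U$ be uniform on $[-w/2,w/2]$, and let $B$ be the density of a sum of four independent copies of $U$. Set $z_i=wJ_i+V_i$ with independent $V_i\sim B$. Given $x^*$, the variables $z_i-x_i^*$ are independent, with densities

$$g(\zeta)=\sum_k wB(r_k)\,\mathbb E\varphi(\zeta-r_k-U),\qquad r_k=\zeta+x_i^*-wk.$$

The Fourier transform of $B$ has zeros of order four at the nonzero multiples of $2\pi/w$. By Poisson summation, $\sum_k wB(r_k)r_k^p=\int r^pB(r)\,dr$ for $p=0,1,2,3$.

Hence $g(\zeta)=\mathbb E\varphi(\zeta-Y)$, where $|Y|\le5w/2$ and the first three moments of $Y$ are $0$, $5w^2/12$ and $0$. The law of $Y$ may depend on $\zeta$ and $x_i^*$, but Taylor's theorem gives, uniformly,

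$$g(\zeta)=\varphi(\zeta)+\tfrac{5w^2}{24}\varphi''(\zeta)+O(w^4e^{-\zeta^2/3}).$$

Let $v=1+5w^2/12<3/2$. By the heat equation, $\varphi_v$ has the same expansion. Thus $\int(g-\varphi_v)^2/\varphi_v\le Cw^8$, and for every $x^*$,

$$\mathrm{KL}\big(P_{z|x^*}\,\|\,\mathcal N(x^*,vI)\big)\le Cnw^8.\tag{5}$$

### B.2 Fisher information

Let $\tau_0=w^2/2$. For $0\le\tau\le\tau_0$, put $a=v+\tau$, $z_\tau=z+\mathcal N(0,\tau I)$ and $y_\tau=x^*+\mathcal N(0,aI)$, with independent noises. A bar denotes the average over $\tau\in(0,\tau_0)$.

By data processing, (5) also holds for $z_\tau$ and $\mathcal N(x^*,aI)$. Talagrand's inequality [15] states that $\mathcal W_2^2(P,\mathcal N(m,aI))\le2a\,\mathrm{KL}(P\|\mathcal N(m,aI))$, where $\mathcal W_2$ is the Wasserstein distance. Applying it given $x^*$,

$$\mathcal W_2^2(z_\tau,y_\tau)\le Cnw^8,\qquad\mathbb E\|z_\tau-x^*\|^2\le n+Cnw^2.\tag{6}$$

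Define

$$\Delta_\tau=\nabla\log p(z_\tau|x^*)+\frac{z_\tau-x^*}a,\qquad S_\tau=\nabla\log p(z_\tau)=\mathbb E\Big[\Delta_\tau-\frac{z_\tau-x^*}a\,\Big|\,z_\tau\Big].$$

By the relative de Bruijn identity, the expected conditional divergence has derivative $-\frac12\mathbb E\|\Delta_\tau\|^2$ in $\tau$. Together with (5), (6) and the monotonicity of $F(z_\tau)$, this gives

$$\overline{\mathbb E\|\Delta_\tau\|^2}\le Cnw^6,\qquad F(z_{\tau_0})\le\overline{F(z_\tau)}\le Cn.\tag{7}$$

If $Z$ has an independent $\mathcal N(0,\alpha I)$ summand, then $\nabla^2(-\log p_Z)\preceq I/\alpha$. Expanding along an optimal coupling, for square-integrable $X$ and $Z$,

$$h(X)\le\mathbb E[-\log p_Z(X)]\le h(Z)+\sqrt{F(Z)}\,\mathcal W_2(X,Z)+\frac{\mathcal W_2^2(X,Z)}{2\alpha}.$$

Use this with $(X,Z)=(z_0,y_0)$, where $F(y_0)\le n$, and with $(X,Z)=(y_{\tau_0},z_{\tau_0})$. By (6) and (7),

$$h(z_{\tau_0})-h(z_0)\ge h(y_{\tau_0})-h(y_0)-Cnw^4.$$

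De Bruijn's identity turns this into

$$\overline{F(z_\tau)}\ge\overline{F(y_\tau)}-Cnw^2\ge F(y_{\tau_0})-Cnw^2.\tag{8}$$

### B.3 The estimator

The estimator $z_\tau+aS_\tau$ uses only $J$ and independent randomness. Therefore

$$nM_J\le\mathbb E\|z_\tau+aS_\tau-x^*\|^2=\mathbb E\|z_\tau-x^*\|^2-a^2F(z_\tau)+2a^2\mathbb E\langle\Delta_\tau,S_\tau\rangle.$$

Average over $\tau$, and use $1\le a\le2$, Cauchy–Schwarz and (6)–(8). This gives $nM_J\le n-F(y_{\tau_0})+Cnw^2$.

At $a=v+\tau_0\le1+w^2$, Tweedie's formula gives $nM(a)=na-a^2F(y_{\tau_0})$. Since $F(y_{\tau_0})\le n$, we get $M_J\le M(a)+Cw^2\le M(1+w^2)+Cw^2$. □

## C Proof to Theorem 1 and Corollary 1

### C.1 Proof to (2) and (3)

We apply Lemma 1 with $T=4/w$. Both $H(J)$ and $\mathbb E\|t\|^2$ are finite because $y$ is square-integrable.

*The tag.* Within one residue class of $k$ modulo $K$, the points $wk$ are $Kw$ apart. So the sum of $e^{-\delta(x-wk)^2}$ over the class is at most

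$$1+\sum_{m\ge1}e^{-\delta m^2K^2w^2/4}\le1+\frac7{\delta K^2w^2}\le1+\frac\delta2.$$

For all classes but at most one, $x/w-k/K$ is at distance at least $1/(2K)$ from $\mathbb Z$, so the squared sine is at least $K^{-2}$. Hence $\sum_ke^{-\psi(x,k)}\le(1+\delta/2)(1+Ke^{-K^2})\le e^\delta$.

*The bias.* Condition on $(x^*,J)$ and put $u=x_i^*-wJ_i$. Then $y_i-wJ_i$ has density proportional to $e^{ur-r^2/2}$ on $[-w/2,w/2)$. Therefore

$$b_i=\frac4w\,\mathbb E_\mu\tanh(ur)-u,\qquad\mu(dr)\propto\cosh(ur)e^{-r^2/2}\,dr\ \text{ on }[0,w/2].$$

The log-density $\ell$ of $\mu$ is Lipschitz with constant $(1+u^2)w/2$. Under the law proportional to $e^{\lambda\ell}$, the mean of $r$ has $\lambda$-derivative $\operatorname{Cov}(r,\ell)$, and $\operatorname{Var}r\le w^2/16$. Integrating over $\lambda\in[0,1]$ gives

$$|\mathbb E_\mu r-w/4|\le(1+u^2)w^3/32.$$

Also $|\tanh(ur)-ur|\le|u|^3w^3/24$. Thus $|b_i|\le w^2(1+|u|)^3$. Since $|u|\le|e_i|+1/2$, we obtain $\mathbb E\|b\|^2\le Cnw^4$.

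*The comparator.* Let $x_i^0$ be a point of $w(\mathbb Z+J_i/K)$ nearest to $\mathbb E[x_i^*|J]$. Then

$$\operatorname{Reg}(x^0)\le M_J-M(1)+w^2/4,\qquad\mathbb E(x_i^0-wJ_i)^2\le(1+w)^2\le4.$$

The sine vanishes at $x_i^0$, so $\Psi\le4\delta$. For every $W$ with $L(W)\le L_0+2n\delta$, Lemmas 1 and 2 now give

$$\operatorname{Reg}(W)\le3[M(1+w^2)-M(1)]+C(w^2+\delta/w^2).$$

This is (2), because $w^2=\sqrt\delta$.

For (3), note that $\mathbb E\rho(x^0,y)\le Cn$, so $I(x;y)\le H(J)+Cn$. Moreover $H(J)\le I(x^*;y)+H(J|x^*)$. Each $J_i$ has conditional variance at most $C/w^2$, so $H(J|x^*)\le n\log(1/w)+Cn$.

### C.2 The iterates

Let $Z_k(y)=\int e^{-\rho(x,y)}q_k(dx)$ and $\Phi_k=-\mathbb E\log Z_k(y)$. Jensen's inequality gives $\Phi_0<\infty$, and alternating minimization gives $\Phi_{k+1}\le L(W_k)\le\Phi_k$.

We have $\frac{dq_{k+1}}{dq_k}(x)=\mathbb E_y[e^{-\rho(x,y)}/Z_k(y)]$. Let $W'$ be a channel with $L(W')<\infty$ and output $x'\sim q'$. Donsker–Varadhan, applied to the law of $y$ given $x'$, yields

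$$\mathbb E\log\frac{dq_{k+1}}{dq_k}(x')\ge\Phi_k-L(W').$$

Summing over the iterations gives

$$L(W_k)\le L(W')+\frac{\mathrm{KL}(q'\|q_0)}{k+1}.$$

The second derivative of $\rho_\delta$ in each $x_i$ is at most $\kappa=2\beta+2\delta+2\pi^2K^4/w^2$. Take $x'=x^0+\mathcal N(0,(\delta/\kappa)I)$. Then $L(W')\le L_0+n\delta$. By convexity,

$$\mathrm{KL}(q'\|q_0)\le\tfrac12\mathbb E\|x^0\|^2+\tfrac n2\log\tfrac\kappa\delta\le C\big(\mathbb E\|x^*\|^2+n\log\tfrac2\delta\big).$$

For the stated $k$ we get $L(W_k)\le L_0+2n\delta$, so C.1 applies.

### C.3 Proof to Corollary 1

We use the identity $nM'(v)=v^{-2}\,\mathbb E\|\operatorname{Cov}(x^*|x^*+\sqrt v\,e)\|_F^2$ [16].

For independent coordinates the conditional covariance is diagonal. Its $i$th entry is at most the conditional mean of $ve_i^2$, so $M'\le\mathbb Ee_i^4=3$. For a log-concave source, the Brascamp–Lieb inequality bounds the conditional covariance by $vI$, so $M'\le1$.

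For a stationary process, write $M_n$ for the Bayes error at length $n$. The sequence $nM_n(v)$ is subadditive, so $M_n(v)\to\inf_nM_n(v)$. This infimum of continuous nondecreasing functions is right-continuous in $v$, which proves the last claim. □

## D Proof to Theorem 2

Both parts rest on one inequality. Let a source be a countable mixture $G=\sum_\theta\pi_\theta G_\theta$. Suppose that, for $G$ and for each $G_\theta$, all $\delta$-optimal channels have regret at most $\varepsilon<\infty$. In particular $R$ and all $R_\theta$ are finite. If $W$ is $\gamma$-optimal for $G$, we claim that

$$\sum_\theta\pi_\theta\operatorname{Reg}_\theta(W)\le\varepsilon\Big(1+\frac{\gamma+I(\theta;y|x)/n}\delta\Big).\tag{9}$$

First, $\sum_\theta\pi_\theta L_\theta(W)=L(W)-I(\theta;x)$.

Next, consider the channel that draws $\theta$ from its posterior given $y$ and then applies an almost optimal channel for $G_\theta$. Its information is at most $I(\theta;y)+I(x;y|\theta)$. Hence $R\le I(\theta;y)+\sum_\theta\pi_\theta R_\theta$, where $I(\theta;y)\le I(x^*;y)<\infty$. The gaps $g_\theta=(L_\theta(W)-R_\theta)/n$ therefore satisfy

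$$\sum_\theta\pi_\theta g_\theta\le\gamma+\frac{I(\theta;y)-I(\theta;x)}n=\gamma+\frac{I(\theta;y|x)}n.$$

Now fix $\theta$ and $0<\lambda<\delta/(\delta+g_\theta)$. Use $W$ with probability $\lambda$, and otherwise use a channel sufficiently close to optimal for $G_\theta$. Since $L_\theta$ is convex, this mixture is $\delta$-optimal for $G_\theta$. Its regret is at least $\lambda\operatorname{Reg}_\theta(W)$. So $\operatorname{Reg}_\theta(W)\le\varepsilon(1+g_\theta/\delta)$, and averaging proves (9).

*Part (a).* Take $G=\mathcal N(0,sI)$, whose Bayes error is $\mu=s/(1+s)$, and take $\gamma\le\delta$. Let $\theta$ be the cube containing $x^*$ in a grid of side $\ell$. Each $G_\theta$ is a log-concave product law with Bayes error at most $\ell^2$. So the left side of (9) is at least $\mu-\ell^2$.

Under $G$, the channel $W$ has error at most $\mu+\varepsilon$. Hence

$$I(\theta;y|x)\le I(x^*;y|x)=h(x^*|x)-h(x^*|y)\le\frac n2\log\frac{\mu+\varepsilon}\mu\le\frac{n\varepsilon}{2\mu}.$$

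Let $\gamma,\ell\to0$ and $s\to\infty$ in (9). We get $1\le\varepsilon+\varepsilon^2/(2\delta)$, which is the stated bound.

*Part (b).* We need only consider $n$ with $\varepsilon_n<\infty$. Take $G$ uniform on $\{\pm1\}^n$, and fix $0<r<I_0:=I(x_1^*;y_1)$. Let $\theta$ be a codebook of $\lceil e^{nr}\rceil$ independent words drawn from $G$, and let $G_\theta$ pick one of them uniformly.

By the random coding theorem, the average probability of decoding error tends to zero. So the average Bayes error of $G_\theta$ is $o(1)$, and the left side of (9) is at least $\mu_0-o(1)$. By Fano's inequality,

$$I(\theta;y|x)\le I(\theta;y)=I(x^*;y)-I(x^*;y|\theta)\le n(I_0-r)+o(n).$$

Let $n\to\infty$ in (9), and then $\gamma\to0$ and $r\to I_0$. □

## E Proof to Theorem 3

For an i.i.d. source and an additive distortion, a product of $\delta$-optimal scalar channels is $\delta$-optimal. So we may take $n=1$. Suppose that, for every $s\ge0$, all $\delta$-optimal channels have regret at most $\varepsilon=1/50$.

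For $z\sim\nu$, put $A(\nu)=\mathbb Ed(z)-h(z)$. A channel whose residual $z=y-x$ has law $\nu$ satisfies

$$L=h(y)-h(z|x)+\mathbb Ed(z)\ge h(y)+A(\nu).$$

The channel $x=y-z'$, with $z'\sim\nu'$ independent of $y\sim\mathcal N(0,1+s)$, satisfies

$$L=h(y-z')+A(\nu')\le h(y)+A(\nu')+\frac{\mathbb Ez'^2}{2(1+s)}.$$

So the residual law $\nu$ of a $\gamma$-optimal channel obeys

$$A(\nu)\le A(\nu')+\frac{\mathbb Ez'^2}{2(1+s)}+\gamma.\tag{10}$$

Let $\nu_0$ be such a law for $s=0$, and $\nu_1$ such a law for a large $s$. Below, $o(1)$ refers to $\gamma\to0$ and $s\to\infty$.

- Under $\nu_0$ we have $z=e-x$ with $\mathbb Ex^2\le\varepsilon$.
- Under $\nu_1$ we have $\mathbb Ez^2\le\varepsilon+o(1)$, because $\mathbb E(y-\mathbb E[x^*|y])^2=1/(1+s)$.

Both values of $A$ are finite, since the variances are finite, $\mathbb Ed(z)<\infty$, and $h(z)\ge h(y)-I(x;y)>-\infty$.

Apply (10) at $s=0$ with $\nu'=\nu_1$, and at the large $s$ with $\nu'=\bar\nu:=(\nu_0+\nu_1)/2$. This gives

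$$A(\nu_0)\le A(\nu_1)+\varepsilon/2+o(1),\qquad A(\nu_1)\le A(\bar\nu)+o(1).$$

Now $A(\bar\nu)=\frac12A(\nu_0)+\frac12A(\nu_1)-D$, where $D=\frac12\mathrm{KL}(\nu_0\|\bar\nu)+\frac12\mathrm{KL}(\nu_1\|\bar\nu)$. Hence $D\le\varepsilon/4+o(1)=0.005+o(1)$.

On the other hand, Chebyshev's inequality gives

$$\nu_1(|z|>0.4)\le\tfrac18+o(1),\qquad\nu_0(|z|>0.4)\ge\Pr(|e|>0.8)-\tfrac18>0.298.$$

So the total variation distance eventually exceeds $0.17$. By Pinsker's inequality $D\ge0.17^2/2>0.014$, a contradiction. □

## F Proof to Theorem 4

Each label now occupies an interval together with a sparse comb spread over the line. The interval locates $y_i$, and the comb carries the target.

*The intervals.* The densities $f_\theta=f(\cdot-\theta)$, $\theta\in[-1,1]$, form a compact subset of $L^1$. So there is a partition of $\mathbb R$ into intervals $I_1,\dots,I_K$, with probability laws $Q_k$, such that $\sum_kP_\theta(I_k)Q_k$ is within $\eta$ of $f_\theta$ in total variation for all $\theta$. It suffices to take two far tails and short intervals with uniform $Q_k$. Put

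$$\pi_k(\theta)=(1-\eta)P_\theta(I_k)+\eta/K.$$

*The targets.* The functions $\theta\mapsto\int gf_\theta$, for bounded Borel $g$, are dense in the continuous functions on $[-1,1]$. Indeed, a signed measure $\mu$ on $[-1,1]$ that annihilates them has $\mu*f=0$. Then the entire function $\hat\mu$ vanishes near zero, so $\mu=0$. We may therefore choose bounded $g_k$ with

$$\Big|\frac\eta K\int g_kf_\theta-\theta\,\pi_k(\theta)\Big|\le\eta\,\pi_k(\theta)\qquad\text{for all }\theta.$$

*The combs.* Let $B_k$ be the set of $y$ for which the fractional part of $Ny$ lies in $[(k-1)\eta/K,\,k\eta/K)$. On $B_k$ set $j=k$ and $t=g_k$. On $I_k\setminus\bigcup_lB_l$ set $j=k$ and $t=0$.

For a bounded $1$-periodic $\chi$, we have $\int u(y)\chi(Ny)\,dy\to\int u\cdot\int_0^1\chi$ as $N\to\infty$, uniformly for $u$ in compact subsets of $L^1$. Hence, uniformly in $\theta$,

$$P_\theta(j=k)\to\pi_k(\theta),\qquad\mathbb E_\theta[t\,\mathbf 1_{j=k}]\to\frac\eta K\int g_kf_\theta.$$

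Since $\pi_k\ge\eta/K$, we can fix $N$ so that $|b_i|\le2\eta$ and the law of $j$ is within $\eta$ of $\pi(\theta)$. A draw from $Q_{J_i}$ then reproduces the law of $y_i$ given $x_i^*$ within $3\eta$ in total variation.

Let $M_m$ be the Bayes error per coordinate of a block of length $m$ under the noise $f$. The loss per coordinate is at most $4$. So the labels of that block allow error at most $M_m+12m\eta$.

*The distortion.* Set

$$T=1+\max_k\sup|g_k|,\qquad\beta=\frac1{16T^2},\qquad\delta=\frac\eta{T^2},\qquad\psi(x,k)=\frac{K^3}\delta\sin^2\!\big(\pi(x/\eta-k/K)\big).$$

As in C.1, $\sum_ke^{-\psi(x,k)}\le1+Ke^{-K/\delta}\le e^\delta$. Let $x_i^0$ be a point of $\eta(\mathbb Z+J_i/K)$ nearest to $\mathbb E[x_i^*|J]$, so that $\Psi=0$. For every $\delta$-optimal $W$, Lemma 1 gives

$$\operatorname{Reg}(W)\le3(M_J-M_n)+\tfrac34\eta^2+64\eta^2+96\eta\le3(M_J-M_n)+161\eta.$$

For independent coordinates, blocks of length one give $M_J-M_n\le12\eta$. This proves (a).

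For a stationary process, $M_n$ tends to a limit $M_\infty$ by subadditivity. Blocks of length $m$ give

$$\limsup_n(M_J-M_n)\le M_m-M_\infty+12m\eta.$$

Letting $\eta\to0$ and then $m\to\infty$ proves (b). □
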